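\documentclass[11pt]{article}
\usepackage[margin=2.3cm]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,booktabs,dsfont}
\usepackage[shortlabels]{enumitem}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\tr}{\operatorname{Tr}}
\newcommand{\ox}{\otimes}
\newcommand{\cN}{\mathcal N}
\newcommand{\cM}{\mathcal M}
\newcommand{\1}{\mathds 1}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle#1|}
\newcommand{\proj}[1]{|#1\rangle\!\langle#1|}
\newcommand{\hD}{\widehat D}
\newcommand{\hQ}{\widehat Q}

\title{\textbf{Belavkin--Staszewski Relative Entropy and its Operational\\ Meaning in Quantum Channel Discrimination}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Call a pair of quantum channels \emph{visibly simulable} from a pair of states if, for each known input, one use of the unknown channel can be reproduced exactly from one copy of the unknown state. We prove that the Belavkin--Staszewski relative entropy $\hD(\rho\|\sigma)$ is the supremum of the Stein exponents of channel pairs that are visibly simulable from $(\rho,\sigma)$ and classical side information, after the Kullback--Leibler divergence of the side information is subtracted. If the simulation may not depend on the input, the same supremum is the Umegaki relative entropy. This answers, for $\hD$, a question of Fang and Fawzi [arXiv:1909.05758].

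As applications, we show that their bound $\hD(\cN\|\cM)$ on the Stein exponent is the smallest one that depends only on what a single channel use can produce and charges classical side information at most its Kullback--Leibler divergence. We also show that $\hD$ is the only extension of the Kullback--Leibler divergence that obeys their chain rule, with no additivity or continuity assumed. A similar simulation formula gives the geometric R\'enyi divergences of order $\alpha\in(0,1)$. Finally, among R\'enyi divergences with data processing and the direct-sum property, we find all those whose one-use value bounds the many-use rate: only the geometric divergence for $\alpha<1$, and exactly those that dominate the sharp divergence for $\alpha>1$. All systems are finite-dimensional.
\end{abstract}

\tableofcontents

\section{Introduction}

A device implements one of two known channels, $\cN$ or $\cM$, and we wish to find out which. The best rate at which one kind of error can be suppressed, while the other is kept small, is the \emph{Stein exponent}. For classical channels it is determined by a single use: one picks the most informative input and repeats it. For quantum channels, inputs entangled across many uses can do better~\cite{FFRS20}, and they do so for almost every pair of channels~\cite{XF26}. The exponent is a regularized quantity $D^\infty(\cN\|\cM)$, which is hard to evaluate.

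Fang and Fawzi~\cite{FF21a} found a way around the regularization. They replaced the Umegaki relative entropy by the geometric R\'enyi divergence $\hD_\alpha$, whose limit at $\alpha=1$ is the Belavkin--Staszewski relative entropy $\hD$~\cite{BS82}. These divergences obey the chain rule
\begin{align*}
\hD_\alpha(\cN(\rho_{RA})\|\cM(\sigma_{RA}))\le \hD_\alpha(\rho_{RA}\|\sigma_{RA})+\hD_\alpha(\cN\|\cM),
\end{align*}
in which the last term involves a single channel use. This gives the closed-form bound $D^\infty(\cN\|\cM)\le\hD(\cN\|\cM)$, as well as computable bounds on several channel capacities. Three questions arise.
\begin{itemize}
\item \textbf{Meaning.} Is $\hD$ the answer to an operational problem, or only a convenient relaxation? This question closes~\cite{FF21a}.
\item \textbf{Optimality.} Could a better bound on many uses be deduced from the behavior of one use?
\item \textbf{Uniqueness.} Could a smaller divergence obey the same chain rule? For $\alpha>1$ one does: the sharp divergence $D^\#_\alpha$ of Fawzi and Fawzi~\cite{FF21b}. It is not additive, so a satisfactory answer has to cover non-additive divergences.
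\end{itemize}

\subsection{Main contributions}

We answer the three questions at order one, and give corresponding results at the other orders.

\paragraph{Operational meaning}
Suppose that we must imitate one use of the unknown channel, and that our only clue is a state $\rho$ if the channel is $\cN$ and a state $\sigma$ if it is $\cM$. The simulation is \emph{blind} if it acts on an input system whose state we do not know. It is \emph{visible} if we are given a description of the input, including its reference system, and must prepare the joint output. We also allow a classical clue, drawn from $P$ or $Q$. We prove that
\begin{align*}
\hD(\rho\|\sigma)=\sup\big\{D^\infty(\cN\|\cM)-D(P\|Q)\ \big|\ (\cN,\cM)\text{ is visibly simulable from }(\rho\ox P,\sigma\ox Q)\big\}.
\end{align*}
With blind simulation the supremum is the Umegaki relative entropy. Thus the two relative entropies solve the visible and the blind version of the same problem. The classical clue cannot be omitted from the formula (Remark~\ref{rem:side}). A variant in which the quantum clue is supplied only with some probability gives $\hD_\alpha$ for every $\alpha\in(0,1)$.

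\paragraph{Optimality and uniqueness}
We establish the following statements, which are collected in Table~\ref{tab:results}.
\begin{enumerate}
\item Consider any upper bound on the Stein exponent that depends only on which pairs of states can be produced with one channel use, and that grows by at most $D(P\|Q)$ when a classical sample is appended to the output. Such a bound is at least $\hD(\cN\|\cM)$, for every pair of channels.
\item A function of two states that equals the Kullback--Leibler divergence on commuting states and obeys the chain rule is $\hD$. No other axiom is needed.
\item Let $\alpha\ne1$, and consider R\'enyi divergences of order $\alpha$ with data processing and the direct-sum property. For $\alpha<1$, only $\hD_\alpha$ has a one-use value that always bounds the many-use rate. For $\alpha>1$, a divergence has this property exactly when it is at least $D^\#_\alpha$.
\end{enumerate}

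\begin{table}[h]
\centering
\begin{tabular}{c|l|c|c}
\toprule
Order & Class of upper bounds & Smallest bound & Simulation formula\\
\midrule
$0<\alpha<1$ & divergences with the direct-sum property & $\hD_\alpha$ [Thm.~\ref{thm:renyi}] & Thm.~\ref{thm:below}\\
$\alpha=1$ & one-use bounds as in statement 1 & $\hD$ [Thm.~\ref{thm:optimal}] & Thm.~\ref{thm:meaning}\\
$1<\alpha<\infty$ & divergences with the direct-sum property & $D^\#_\alpha$ [Thm.~\ref{thm:renyi}] & not obtained\\
\bottomrule
\end{tabular}
\caption{\small The smallest upper bounds on the many-use distinguishability of two channels, within the stated classes.}
\label{tab:results}
\end{table}

The closest earlier work is due to Matsumoto~\cite{Mat10,Mat13}. He showed that $\hD(\rho\|\sigma)$ is the least divergence of a classical pair from which $(\rho,\sigma)$ can be prepared exactly. That result measures the evidence needed to \emph{create} the states, and it bounds other divergences by $\hD$ from above. Ours measures evidence that can be \emph{extracted} in a discrimination experiment, and it supplies the matching lower bound. Further related work is discussed in the individual sections.

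\section{Preliminaries}

All Hilbert spaces are finite-dimensional, and logarithms are natural. We write $\|\cdot\|$ for the operator norm and $\rho\ll\sigma$ for inclusion of supports. Probability distributions have finite support unless stated otherwise, and are identified with diagonal states. A subchannel is a completely positive map that does not increase the trace.

\subsubsection*{Pairs of states and channels}

Tensor products and direct sums of pairs $X=(\rho,\sigma)$ of positive semidefinite operators are taken componentwise. We write $X\succeq Y$ if a single channel maps each member of $X$ to the corresponding member of $Y$. A \emph{one-use output} of two channels $\cN,\cM$ from $A$ to $B$ is a pair $(\cN(\psi_{RA}),\cM(\psi_{RA}))$, where $\psi_{RA}$ is any state and $R$ is any reference system. By purification, every one-use output can be obtained by a channel from one with a pure input.

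\subsubsection*{Quantum divergences}

For $\alpha\in(0,\infty)$ let $D_\alpha$ be the classical R\'enyi divergence, with $D_1=D$ the Kullback--Leibler divergence. On quantum states, $D$ denotes the Umegaki relative entropy. An \emph{extension of order $\alpha$} is a function $\Delta$ from pairs of states to $[0,\infty]$ that equals $D_\alpha$ on commuting pairs. It is a \emph{divergence of order $\alpha$} if it also satisfies data processing, that is, $X\succeq Y$ implies $\Delta(X)\ge\Delta(Y)$. We write $\Delta(\cN\|\cM)$ for the supremum of $\Delta$ over all one-use outputs. The \emph{chain rule} is the statement that
\begin{align}\label{eq:chain}
\Delta(\cN(\rho_{RA})\|\cM(\sigma_{RA}))\le\Delta(\rho_{RA}\|\sigma_{RA})+\Delta(\cN\|\cM)
\end{align}
for all states and channels. For $\alpha\ne1$ put $Q_\Delta\equiv e^{(\alpha-1)\Delta}$. The \emph{direct-sum property} is the identity
\begin{align}\label{eq:directsum}
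Q_\Delta\Big(\bigoplus\nolimits_i p_i\rho_i\,\Big\|\bigoplus\nolimits_i q_i\sigma_i\Big)=\sum\nolimits_{i:\,p_i>0}p_i^\alpha q_i^{1-\alpha}\,Q_\Delta(\rho_i\|\sigma_i)
\end{align}
for all distributions $p,q$ and states $\rho_i,\sigma_i$.

Let $D^{\mathbb M}_\alpha$ be the supremum of $D_\alpha$ over the outcome distributions of all measurements. The \emph{many-use rate} of two channels is
\begin{align}
D_\alpha^\infty(\cN\|\cM)\equiv\sup_n\frac1n D_\alpha^{\mathbb M}(\cN^{\ox n}\|\cM^{\ox n}),\qquad Q^\infty_\alpha\equiv e^{(\alpha-1)D^\infty_\alpha}.
\end{align}
It is the largest classical R\'enyi divergence per use that a parallel experiment can collect. Replacing $D_\alpha^{\mathbb M}$ by $D$ for $\alpha=1$~\cite{HP91}, or by the sandwiched divergence $\widetilde D_\alpha$ for $\alpha>1$~\cite{MO15}, leaves it unchanged. The quantity $D^\infty\equiv D_1^\infty$ is the Stein exponent for both parallel and adaptive strategies~\cite{WW19,FFRS20}; for the strong converse see~\cite{GJL26,SS26,WY26}.

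We call a divergence $\Delta$ of order $\alpha$ a \emph{converse} if $D_\alpha^\infty(\cN\|\cM)\le\Delta(\cN\|\cM)$ for all channels. Since $D_\alpha^{\mathbb M}\le\Delta$, this holds whenever $\Delta(\cN\|\cM)$ is sub-additive under tensor products.

For $\rho\ll\sigma$, restrict to the support of $\sigma$ and put
\begin{align}\label{eq:H}
H\equiv\sigma^{-1/2}\rho\,\sigma^{-1/2}=\sum\nolimits_{x=1}^d h_x\proj x .
\end{align}
The pair $(\rho,\sigma)$ is obtained from the distributions $q_x=\bra x\sigma\ket x$ and $p_x=h_xq_x$ by preparing $\sigma^{1/2}\proj x\sigma^{1/2}/q_x$ on outcome $x$~\cite{Mat13}. So every divergence is finite when $\rho\ll\sigma$. For states of full rank, the \emph{Belavkin--Staszewski relative entropy} and the \emph{geometric R\'enyi divergence} are
\begin{align}
\hD(\rho\|\sigma)=\hD_1(\rho\|\sigma)\equiv\tr\sigma H\log H,\qquad \hD_\alpha\equiv\frac{\log\hQ_\alpha}{\alpha-1}\quad\text{with}\quad\hQ_\alpha(\rho\|\sigma)\equiv\tr\sigma H^\alpha .
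\end{align}
For a general pair $X=(\rho,\sigma)$ in dimension $d$ they are the limits, as $\varepsilon\to0$, of their values on
\begin{align}\label{eq:depol}
X_\varepsilon\equiv(1+\varepsilon d)^{-1}(\rho+\varepsilon\1,\ \sigma+\varepsilon\1),\qquad\text{which satisfies } X\succeq X_\varepsilon .
\end{align}
For $\alpha>1$, the \emph{sharp R\'enyi divergence}~\cite{FF21b} is infinite unless $\rho\ll\sigma$, and then
\begin{align}\label{eq:sharp}
D^\#_\alpha(\rho\|\sigma)\equiv\frac1{\alpha-1}\log\min\big\{\tr\sigma G\ \big|\ G\ge0,\ H\le G^{1/\alpha}\big\}.
\end{align}
We use two sets of known facts.
\begin{enumerate}[(F1)]
\item For $\alpha\in(0,1]$, $\hD_\alpha$ is the largest divergence of order $\alpha$~\cite{Mat13}. It is additive on states, has the direct-sum property if $\alpha<1$, and obeys the chain rule. Its channel divergence is sub-additive, so it is a converse~\cite{FF21a,KW21}.
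\item For $\alpha>1$, $D^\#_\alpha$ is a divergence of order $\alpha$ with the direct-sum property. Its channel divergence is sub-additive, so it is a converse. Also $\frac1kD^\#_\alpha(X^{\ox k})\to\widetilde D_\alpha(X)$~\cite[Sections 3 and 4]{FF21b}.
\end{enumerate}

\section{Controlled preparations}

This section introduces the channels used in all our lower bounds. They prepare a state under the coherent control of their input.

\subsection{Definitions and key properties}

For operators $H,\omega\ge0$ on the same space, define the pair
\begin{align}
\pi(H,\omega)\equiv\big(\omega^{1/2}H\omega^{1/2},\ \omega\big).
\end{align}
Its members have traces $\tr H\omega$ and $\tr\omega$. With $H$ as in~\eqref{eq:H} we have $(\rho,\sigma)=\pi(H,\sigma)$.

\begin{definition}
Let $H\ge0$, and let $(\omega_\theta)$ be a finite family of positive semidefinite operators with $\tr H\omega_\theta\le1$ and $\tr\omega_\theta\le1$. Their \emph{controlled preparations} are the subchannels
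\begin{align}
\cN(Z)=V(Z\ox H)V,\qquad\cM(Z)=V(Z\ox\1)V,\qquad V=\sum\nolimits_\theta\proj\theta\ox\omega_\theta^{1/2},
\end{align}
where $(\ket\theta)$ is an orthonormal basis of the input. They are channels if all these traces equal one.
\end{definition}

Given states $\rho,\sigma$ of full rank, we rotate $\sigma$ in the eigenbasis~\eqref{eq:H} of $H$:
\begin{align}
\sigma_\theta\equiv W_\theta\sigma W_\theta^\dagger,\qquad W_\theta\equiv\sum\nolimits_xe^{i\theta_x}\proj x,\qquad\theta\in\mathbb T^d\equiv(\mathbb R/2\pi\mathbb Z)^d .
\end{align}
Then $\tr\sigma_\theta=\tr H\sigma_\theta=1$. We write $d\theta$ for the normalized Haar measure on $\mathbb T^d$, and
\begin{align}
F_m(\theta)\equiv\prod\nolimits_{x=1}^d\frac1m\Big|\sum\nolimits_{j=0}^{m-1}e^{ij\theta_x}\Big|^2
\end{align}
for the Fej\'er kernel. It is a probability density that concentrates at $\theta=0$ as $m\to\infty$.

\begin{theorem}[Main technical results]\label{thm:tools}
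The following statements hold. In Items 3 and 4, $\rho$ and $\sigma$ have full rank and $H$ is given by~\eqref{eq:H}.
\begin{enumerate}
\item (Splitting): If $\omega=\sum_j\xi_j$ with $\xi_j\ge0$, then $\pi(H,\omega)\succeq\bigoplus_j\pi(H,\xi_j)$. In particular, some measurement on $\pi(H,\omega)$ gives outcome $j$ with weights $\tr H\xi_j$ and $\tr\xi_j$.
\item (Outputs): Up to a common isometry, the output of the controlled preparations on a pure input is $\pi(H,\sum_\theta r_\theta\omega_\theta)$ for some distribution $r$. For every distribution $r$, some input to $n$ parallel uses gives $\pi(H^{\ox n},\sum_\theta r_\theta\omega_\theta^{\ox n})$, again up to a common isometry.
\item (Stability): There are $\lambda\in(0,1)$ and a continuous function $\kappa\ge0$ on $\mathbb T^d$ with $\kappa(0)=0$ such that the following holds. For every distribution $r$ on $\mathbb T^d$, the pair $(\rho',\sigma')=\pi(H,\sum_\theta r_\theta\sigma_\theta)$ satisfies
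\begin{align}\label{eq:stability}
\rho'\ge(1-\eta)\rho+\eta\lambda\1,\qquad\sigma'\ge(1-\eta)\sigma+\eta\lambda\1,\qquad\eta\equiv\min\Big\{1,\sum\nolimits_\theta r_\theta\kappa(\theta)\Big\}.
\end{align}
\item (Collective readout): Let $\Lambda\equiv\sum_x|\log h_x|$ and $\Omega_{m,n}\equiv\int F_m(\theta)\,\sigma_\theta^{\ox n}\,d\theta$. For all $m,n\ge1$,
\begin{align}\label{eq:readout}
D\big(\pi(H^{\ox n},\Omega_{m,n})\big)\ge n\hD(\rho\|\sigma)-m\Lambda .
\end{align}
\end{enumerate}
\end{theorem}

\begin{remark}
Items 3 and 4 describe the effect behind our results. A control concentrated near $\theta=0$ reveals little more than $(\rho,\sigma)$ in one use. The same control, shared by $n\gg m$ uses, reveals almost $\hD(\rho\|\sigma)$ per use.
\end{remark}

\begin{remark}\label{rem:finite}
The average of a continuous matrix-valued function on $\mathbb T^d$, under any probability measure, is a finite convex combination of its values, by Carath\'eodory's theorem. We can therefore replace a measure on $\mathbb T^d$ by a finitely supported one while preserving finitely many such averages. This keeps all our channels finite-dimensional.
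\end{remark}

\subsection{Detailed proofs}

\begin{proof}[Proof of Item 1]
Put $L_j=\xi_j^{1/2}\omega^{-1/2}$, with the inverse taken on the support. Then $\sum_jL_j^\dagger L_j$ is the projector onto the support of $\omega$, and $L_j\omega^{1/2}=\xi_j^{1/2}$. So $Z\mapsto\bigoplus_jL_jZL_j^\dagger$ is a channel on that support, and it performs the conversion. Reading the label $j$ gives the measurement.
\end{proof}

\begin{proof}[Proof of Item 2]
Write the input as $\sum_\theta\ket{\psi_\theta}_R\ket\theta$ and put $r_\theta=\langle\psi_\theta|\psi_\theta\rangle$. The output is $(KHK^\dagger,KK^\dagger)$ with
\begin{align}
K=\sum\nolimits_\theta\ket{\psi_\theta}\ket\theta\ox\omega_\theta^{1/2},\qquad K^\dagger K=\sum\nolimits_\theta r_\theta\omega_\theta .
\end{align}
The polar decomposition $K=U(K^\dagger K)^{1/2}$ proves the first claim, with $U$ an isometry on the support of $K^\dagger K$. For $n$ uses, take the input $\sum_\theta\sqrt{r_\theta}\,\ket\theta^{\ox n}$ and apply the same argument to $H^{\ox n}$ and $K=\sum_\theta\sqrt{r_\theta}\,\ket\theta^{\ox n}\ox(\omega_\theta^{1/2})^{\ox n}$.
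\end{proof}

\begin{proof}[Proof of Item 3]
The convex hull of the states $\sigma_\theta$ is a compact set of positive definite matrices. On this set, both members of $\pi(H,\omega)$ are at least $2\lambda\1$ for some $\lambda>0$, and both are Lipschitz functions of $\omega$ with some constant $K_0$. Define $\kappa(\theta)=K_0\|\sigma_\theta-\sigma\|/\lambda$. If $\eta=1$, then~\eqref{eq:stability} is immediate. Otherwise the triangle inequality gives $\|\rho'-\rho\|\le\lambda\eta$, and hence
\begin{align}
\rho'-(1-\eta)\rho=\eta\rho+(\rho'-\rho)\ge2\lambda\eta\1-\lambda\eta\1 .
\end{align}
The proof for $\sigma'$ is the same.
\end{proof}

\begin{proof}[Proof of Item 4]
The \emph{type} $t\in\mathbb Z^d$ of a basis vector $\ket{x_1\cdots x_n}$ counts the occurrences of each letter. Let $\Pi_t$ project onto the basis vectors of type $t$. Then $W_\theta^{\ox n}\Pi_t=e^{it\cdot\theta}\Pi_t$, so
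\begin{align}
\Omega_{m,n}=\sum\nolimits_{t,t'}\prod\nolimits_x\Big(1-\frac{|t_x-t'_x|}m\Big)_+\ \Pi_t\,\sigma^{\ox n}\,\Pi_{t'} .
\end{align}
The coefficient equals $m^{-d}$ times the number of boxes $B=y+\{0,\dots,m-1\}^d$, $y\in\mathbb Z^d$, that contain both $t$ and $t'$. With $\Pi_B=\sum_{t\in B}\Pi_t$ we obtain the finite decomposition
\begin{align}
\Omega_{m,n}=\sum\nolimits_B\xi_B,\qquad\xi_B=m^{-d}\,\Pi_B\,\sigma^{\ox n}\,\Pi_B\ge0 .
\end{align}
Write $H_n=H^{\ox n}$. By Item 1, some measurement has outcome distributions $p_B=\tr H_n\xi_B$ and $q_B=\tr\xi_B$. On the range of $\Pi_B$, the eigenvalues $\sum_xt_x\log h_x$ of $\log H_n$ lie in an interval of length at most $m\Lambda$. If $\xi_B\neq0$, then $\log(p_B/q_B)$ lies in the same interval. Therefore
\begin{align}
p_B\log\frac{p_B}{q_B}\ge\tr\big[\xi_BH_n\log H_n\big]-m\Lambda\,p_B .
\end{align}
Sum over $B$. Since $W_\theta$ commutes with $H$ and $\tr\sigma H=1$, we have $\tr[\Omega_{m,n}H_n\log H_n]=n\tr\sigma H\log H$. Data processing for $D$ now gives~\eqref{eq:readout}.
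\end{proof}

\section{The Stein exponent}

\subsection{Backgrounds}

A standard way to bound the Stein exponent is to simulate the channels with states. If one fixed device implements $\cN$ when supplied with $\rho$ and $\cM$ when supplied with $\sigma$, the channels are called environment-parametrized, and their Stein exponent is at most $D(\rho\|\sigma)$~\cite{WBHK20}. The bound of~\cite{FF21a} needs less, since it only looks at the one-use outputs, each separately. In return it gives the larger quantity $\hD$.

On the axiomatic side, Matsumoto~\cite{Mat10} characterized the Umegaki relative entropy using data processing, additivity and an asymptotic continuity condition. Roy~\cite{Roy27} described the large family of all additive divergences of a given order on states of full rank. Gour~\cite{Gou21} studied additive divergences of channels that need not come from a single use, and showed that the amortized Umegaki divergence is the smallest one extending the Kullback--Leibler divergence. Our results assume no additivity.

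\subsection{Summary of results}

Section~\ref{sec:meaning} states the operational formula for $\hD$. Section~\ref{sec:optimal} deduces the optimality of $\hD(\cN\|\cM)$ within a class of one-use bounds, and Section~\ref{sec:unique} deduces the uniqueness theorem. Section~\ref{sec:example} gives a qubit example. The construction that proves the formula is in Section~\ref{sec:proof}.

\subsection{Visible and blind simulation}\label{sec:meaning}

We borrow the following terms from quantum source coding~\cite{BCF01}.

\begin{definition}
Two channels $(\cN,\cM)$ are \emph{visibly simulable} from a pair of states $X=(\rho,\sigma)$ if $X\succeq Y$ for every one-use output $Y$ of $(\cN,\cM)$. They are \emph{blindly simulable} from $X$ if there is a channel $\Phi$ with $\cN(\cdot)=\Phi(\cdot\ox\rho)$ and $\cM(\cdot)=\Phi(\cdot\ox\sigma)$.
\end{definition}

\begin{theorem}[Main result 1]\label{thm:meaning}
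For all states $\rho$ and $\sigma$,
\begin{align}\label{eq:meaning}
\hD(\rho\|\sigma)=\sup\big\{D^\infty(\cN\|\cM)-D(P\|Q)\big\},
\end{align}
where the supremum runs over distributions $P\ll Q$ and channels $(\cN,\cM)$ that are visibly simulable from $(\rho\ox P,\sigma\ox Q)$. If ``visibly'' is replaced by ``blindly'', the supremum equals $D(\rho\|\sigma)$.
\end{theorem}

\begin{proof}
For visibly simulable channels, (F1) gives
\begin{align}
D^\infty(\cN\|\cM)\le\hD(\cN\|\cM)\le\hD(\rho\ox P\|\sigma\ox Q)=\hD(\rho\|\sigma)+D(P\|Q).
\end{align}
The opposite inequality in~\eqref{eq:meaning} is proved in Section~\ref{sec:proof}.

The blind case is known~\cite{WBHK20}. Every output of $n$ uses is obtained by a channel from $n$ copies of $(\rho\ox P,\sigma\ox Q)$, so $D^\infty(\cN\|\cM)\le D(\rho\|\sigma)+D(P\|Q)$. The channels that just prepare these states attain equality.
\end{proof}

\begin{remark}\label{rem:side}
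The classical pair cannot be omitted. Suppose that $(\cN,\cM)$ is visibly simulable from $X^{\ox k}$ alone. By (F2), $D^\infty(\cN\|\cM)\le D_\alpha^\infty(\cN\|\cM)\le D^\#_\alpha(X^{\ox k})=k\widetilde D_\alpha(X)+o(k)$ for every $\alpha>1$. If $D(X)<\hD(X)$, the right-hand side is smaller than $\hD(X^{\ox k})$ for $\alpha$ near one and large $k$.
\end{remark}

\subsection{The optimal one-use bound}\label{sec:optimal}

Call two pairs of channels \emph{one-use equivalent} if each one-use output of either pair can be obtained by a channel from some one-use output of the other. Such pairs perform equally well in every decision problem that allows a single query. We write $\cN\ox P$ for the channel that applies $\cN$ and appends a sample of $P$.

\begin{theorem}[Main result 2]\label{thm:optimal}
Let $\mathsf B$ be a function on pairs of channels such that
\begin{enumerate}[(i)]
\item $D^\infty(\cN\|\cM)\le\mathsf B(\cN,\cM)$ for all channels;
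\item $\mathsf B$ takes the same value on one-use equivalent pairs;
\item $\mathsf B(\cN\ox P,\cM\ox Q)\le\mathsf B(\cN,\cM)+D(P\|Q)$ for all channels and distributions $P\ll Q$.
\end{enumerate}
Then $\mathsf B(\cN,\cM)\ge\hD(\cN\|\cM)$ for all channels. The function $\hD(\cN\|\cM)$ itself satisfies (i)--(iii).
\end{theorem}

\begin{proof}
The last claim follows from (F1). For the first, let $X$ be the output of $(\cN,\cM)$ on an input $\psi$, and let $\gamma<\hD(X)$. By Theorem~\ref{thm:meaning} there are $P\ll Q$ and channels $(\cN',\cM')$, visibly simulable from $X\ox(P,Q)$, with $D^\infty(\cN'\|\cM')\ge\gamma+D(P\|Q)$.

Define $(\cN'',\cM'')$ on the direct sum of the two input spaces. These channels measure which summand the input lies in, apply $(\cN\ox P,\cM\ox Q)$ or $(\cN',\cM')$ accordingly, and record the choice. Their one-use outputs have the form $sY\oplus(1-s)Y'$, where $Y$ is the output of $(\cN\ox P,\cM\ox Q)$ on some input $\phi$, and $X\ox(P,Q)\succeq Y'$. One use of $(\cN\ox P,\cM\ox Q)$ reproduces this pair: send $\phi$ with probability $s$ and $\psi$ otherwise, keep the choice in the reference, and convert the output to $Y'$ in the second case. Conversely, $(\cN'',\cM'')$ contains $(\cN\ox P,\cM\ox Q)$ as a summand. So these two pairs are one-use equivalent, and
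\begin{align}
\mathsf B(\cN,\cM)+D(P\|Q)\ge\mathsf B(\cN'',\cM'')\ge D^\infty(\cN''\|\cM'')\ge D^\infty(\cN'\|\cM')\ge\gamma+D(P\|Q).
\end{align}
Take the supremum over $\gamma$ and $\psi$.
\end{proof}

\subsection{Uniqueness}\label{sec:unique}

The structural properties of the channel divergence established in~\cite{FF21a} turn out to determine $\hD$.

\begin{theorem}[Main result 3]\label{thm:unique}
Let $\Delta$ be a function from pairs of states to $[0,\infty]$ that equals the Kullback--Leibler divergence on commuting pairs. The following are equivalent.
\begin{enumerate}[(a)]
\item $\Delta=\hD$.
\item $\Delta$ obeys the chain rule~\eqref{eq:chain}.
\item $\Delta$ satisfies data processing, and $\Delta(\cN_1\ox\cN_2\|\cM_1\ox\cM_2)\le\Delta(\cN_1\|\cM_1)+\Delta(\cN_2\|\cM_2)$ for all channels.
\item $\Delta$ satisfies data processing, and $\Delta(\cN_2\circ\cN_1\|\cM_2\circ\cM_1)\le\Delta(\cN_1\|\cM_1)+\Delta(\cN_2\|\cM_2)$ for all composable channels.
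\end{enumerate}
\end{theorem}

\begin{proof}
The implication (a)$\Rightarrow$(b) is part of (F1). Assume (b). Since $\Delta(\cN\|\cN)=0$, the chain rule contains data processing. Applying it twice to a common input gives (c) and (d).

Under data processing, a pair of states can be regarded as a pair of channels with one-dimensional input, without changing the value of $\Delta$. So (d)$\Rightarrow$(b), by composing the preparation of $(\rho_{RA},\sigma_{RA})$ with $(\mathrm{id}_R\ox\cN,\mathrm{id}_R\ox\cM)$.

Finally assume (c). Then $\Delta$ is a converse, and it is sub-additive on states. For channels that are visibly simulable from $(\rho\ox P,\sigma\ox Q)$ we get
\begin{align}
D^\infty(\cN\|\cM)\le\Delta(\cN\|\cM)\le\Delta(\rho\ox P\|\sigma\ox Q)\le\Delta(\rho\|\sigma)+D(P\|Q).
\end{align}
Theorem~\ref{thm:meaning} gives $\hD\le\Delta$, and the maximality in (F1) gives $\Delta\le\hD$.
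\end{proof}

\begin{remark}
At order one, therefore, no other extension of the Kullback--Leibler divergence can supply the chain rule or the sub-additivity used for the capacity bounds of~\cite{FF21a}. This limits that method. It does not exclude better bounds obtained in other ways, such as the multi-copy hierarchy of~\cite{FF21b}.
\end{remark}

\subsection{An example}\label{sec:example}

Let $\rho=\proj v$ with $\ket v=\sqrt{1-\delta}\,\ket0+\sqrt\delta\,\ket1$, and let $\sigma=(1-\delta^2)\proj0+\delta^2\proj1$. As $\delta\to0$,
\begin{align}
D(\rho\|\sigma)=-(1-\delta)\log(1-\delta^2)-2\delta\log\delta\to0,\qquad\hD(\rho\|\sigma)=\log\Big(\frac1{1+\delta}+\frac1\delta\Big)\to\infty .
\end{align}
So a single qubit can be almost worthless in blind simulation and arbitrarily valuable in visible simulation. Apply the construction in the proof of Theorem~\ref{thm:optimal} to the channels that prepare $\rho$ and $\sigma$. It yields one-use equivalent pairs of channels whose Stein exponents are finite and differ by an arbitrarily large amount.

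\subsection{Some detailed proofs}\label{sec:proof}

It remains to prove that the supremum in~\eqref{eq:meaning} is at least $\hD(\rho\|\sigma)$. By~\eqref{eq:depol} we may assume that $\rho$ and $\sigma$ have full rank.

The controlled preparations of the states $\sigma_\theta$ reach the rate $\hD(\rho\|\sigma)$, by Item 4 of Theorem~\ref{thm:tools}. They need not be visibly simulable, because a widely spread control can reveal too much in one use. We compensate with a classical output that carries less evidence when $\theta$ is far from zero. This output must say almost nothing about $\theta$, or it would destroy the coherence of the control. We achieve both by shifting a broad uniform distribution along a ladder of log-likelihood ratios. The ladder is modeled on the work-storage systems of quantum thermodynamics~\cite{Abe14,SSP14}.

\medskip
\noindent\textit{Step One: the channels.}
Take $\lambda$ and $\kappa$ from Theorem~\ref{thm:tools}. Fix a step size $u\in(0,1]$ and integers $m,n\ge1$. By Remark~\ref{rem:finite} there is a distribution $r^*$ on a finite set $\Theta\subset\mathbb T^d$ with
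\begin{align}\label{eq:rstar}
\sum\nolimits_\theta r^*_\theta\,\sigma_\theta^{\ox n}=\Omega_{m,n},\qquad\sum\nolimits_\theta r^*_\theta\,\kappa(\theta)=\kappa_m\equiv\int F_m(\theta)\kappa(\theta)\,d\theta .
\end{align}
Define the integers
\begin{align}
w=\big\lceil u^{-1}\log(1/\lambda)\big\rceil,\qquad c_\theta=\lceil w\kappa(\theta)\rceil,\qquad c=\max\nolimits_{\theta\in\Theta}c_\theta .
\end{align}
Choose an integer $L>c$, and put $T=L+c$ and $\ell_0=c+(L+1)/2$. To each $\theta$ assign the interval
\begin{align}
I_\theta=\{c-c_\theta+1,\dots,T-c_\theta\}\subseteq\{1,\dots,T\}.
\end{align}
It has $L$ elements and mean $\ell_0-c_\theta$, and it contains $\{c+1,\dots,L\}$. Let $(\cN,\cM)$ be the controlled preparations of
\begin{align}
\widetilde H=\Big(\bigoplus\nolimits_{\ell=1}^Te^{u\ell}H\Big)\oplus0,\qquad\widetilde\omega_\theta=\Big(\bigoplus\nolimits_{\ell=1}^T\frac{[\ell\in I_\theta]}L\,e^{-u\ell}\sigma_\theta\Big)\oplus z_\theta .
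\end{align}
Here $[\,\cdot\,]$ is the indicator, and the scalar $z_\theta>0$ makes $\tr\widetilde\omega_\theta=1$. Since also $\tr\widetilde H\widetilde\omega_\theta=1$, both maps are channels.

\medskip
\noindent\textit{Step Two: the classical pair.}
Let $P$ put mass $1/L$ on each of the levels $c+1,\dots,L$, and mass $c/L$ on the level $T+w$. Let $Q(\ell)=e^{-u\ell}P(\ell)$, and put the remaining mass of $Q$ on a new symbol $\bot$ with $P(\bot)=0$. For every integer $j<T+w$,
\begin{align}\label{eq:supply}
P(\ell>j)=\min\Big\{1,\ \frac{\max\{T-j,\,c\}}L\Big\}.
\end{align}
The distribution $P$ arises from the uniform distribution on $\{c+1,\dots,T\}$ by raising mass $c/L$ by at most $c+w$ levels. Hence
\begin{align}\label{eq:price}
D(P\|Q)=u\sum\nolimits_\ell\ell\,P(\ell)\le u\ell_0+\frac{uc(c+w)}L .
\end{align}

\medskip
\noindent\textit{Step Three: one use can be simulated.}
It suffices to treat pure inputs. By Item 2, the output for such an input is, up to an isometry,
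\begin{align}\label{eq:target}
\Big(\bigoplus\nolimits_\ell\mu_\ell\,\rho_\ell\ \oplus\ 0,\quad\bigoplus\nolimits_\ell\mu_\ell\,e^{-u\ell}\sigma'_\ell\ \oplus\ z\Big),\qquad\mu_\ell=\frac1L\sum\nolimits_{\theta:\,\ell\in I_\theta}r_\theta ,
\end{align}
for some distribution $r$ on $\Theta$ and some scalar $z$. We omit levels with $\mu_\ell=0$. For the others, $(\rho_\ell,\sigma'_\ell)=\pi(H,\sigma'_\ell)$, where $\sigma'_\ell$ is the average of $\sigma_\theta$ under $r$ conditioned on $\ell\in I_\theta$. Apply Item 3 to this conditional distribution. It gives numbers $\eta_\ell\in[0,1]$ and states $\tau_\ell$ such that
\begin{align}\label{eq:repair}
\rho_\ell=(1-\eta_\ell)\rho+\eta_\ell\tau_\ell,\qquad\sigma'_\ell\ge(1-\eta_\ell)\sigma+\eta_\ell e^{-uw}\tau_\ell,\qquad\mu_\ell\eta_\ell\le\frac1L\sum\nolimits_{\theta:\,\ell\in I_\theta}r_\theta\kappa(\theta).
\end{align}
The middle inequality uses $e^{-uw}\tau_\ell\le\lambda\1$.

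The simulator holds one copy of $\rho$ or $\sigma$ and a sample of $P$ or $Q$. Consider the following random task.
\begin{itemize}
\item With probability $\mu_\ell(1-\eta_\ell)$: place the quantum copy in block $\ell$. This task has \emph{requirement} $\ell$.
\item With probability $\mu_\ell\eta_\ell$: discard the copy and place $\tau_\ell$ in block $\ell$. This task has requirement $\ell+w$.
\end{itemize}
These probabilities sum to one, and no requirement exceeds $T+w$. The probability that the requirement exceeds an integer $j$ is
\begin{align}
\sum_{\ell>j}\mu_\ell+\sum_{j-w<\ell\le j}\mu_\ell\eta_\ell
&\le\frac1L\sum\nolimits_\theta r_\theta\big[(T-c_\theta-j)_++w\kappa(\theta)\big]\notag\\
&\le\frac1L\sum\nolimits_\theta r_\theta\max\{T-j,\,c_\theta\}\ \le\ \frac{\max\{T-j,\,c\}}L .
\end{align}
The first inequality uses the last part of~\eqref{eq:repair}, and the second uses $w\kappa(\theta)\le c_\theta$. By~\eqref{eq:supply}, a level drawn from $P$ stochastically dominates the requirement. The quantile coupling therefore gives a randomized rule that assigns a task to each level in the support of $P$, such that the requirement never exceeds the level and the task has the above distribution under $P$. The simulator follows this rule whenever its sample is not $\bot$.

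Under the first hypothesis, $\bot$ never occurs. By~\eqref{eq:repair}, the output is exactly the first state in~\eqref{eq:target}.

Under the second hypothesis, each level $\ell'$ is less likely by the factor $e^{-u\ell'}$. A task with requirement $j$ is only chosen at levels $\ell'\ge j$, so its probability is at most $e^{-uj}$ times its probability under $P$. The operator placed in block $\ell$ is thus at most
\begin{align}
\mu_\ell\,e^{-u\ell}\big[(1-\eta_\ell)\sigma+\eta_\ell e^{-uw}\tau_\ell\big]\le\mu_\ell\,e^{-u\ell}\sigma'_\ell .
\end{align}
So the second state in~\eqref{eq:target} exceeds what has been produced by a positive semidefinite operator, whose trace must be $Q(\bot)$. On seeing $\bot$, the simulator prepares this operator, normalized. The output is now exact under both hypotheses. Hence $(\cN,\cM)$ is visibly simulable from $(\rho\ox P,\sigma\ox Q)$.

\medskip
\noindent\textit{Step Four: many uses reach the bound.}
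By Item 2, $n$ uses can produce $\pi(\widetilde H^{\ox n},\sum_\theta r^*_\theta\widetilde\omega_\theta^{\ox n})$. This pair is block diagonal. Its first state is supported on the blocks $\boldsymbol\ell=(\ell_1,\dots,\ell_n)\in\{1,\dots,T\}^n$, with weights
\begin{align}
\mu(\boldsymbol\ell)=L^{-n}\sum\nolimits_{\theta:\,\boldsymbol\ell\in I_\theta^n}r^*_\theta .
\end{align}
The second state gives the same block the weight $\mu(\boldsymbol\ell)e^{-u(\ell_1+\dots+\ell_n)}$. Let $Y_{\boldsymbol\ell}$ be the normalized pair in that block. If every $\ell_i$ lies in $\{c+1,\dots,L\}$, then $\boldsymbol\ell\in I_\theta^n$ for all $\theta$, and~\eqref{eq:rstar} gives $Y_{\boldsymbol\ell}=\pi(H^{\ox n},\Omega_{m,n})$. These blocks have total $\mu$-weight $(1-c/L)^n$. For all other blocks we use $D(Y_{\boldsymbol\ell})\ge0$. By~\eqref{eq:readout},
\begin{align}
nD^\infty(\cN\|\cM)&\ge\sum\nolimits_{\boldsymbol\ell}\mu(\boldsymbol\ell)\big[u(\ell_1+\dots+\ell_n)+D(Y_{\boldsymbol\ell})\big]\notag\\
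&\ge nu\Big(\ell_0-\sum\nolimits_\theta r^*_\theta c_\theta\Big)+\Big(1-\frac cL\Big)^n\big(n\hD(\rho\|\sigma)-m\Lambda\big).
\end{align}
Also $u\sum_\theta r^*_\theta c_\theta\le u+uw\kappa_m\le u+(1+\log(1/\lambda))\kappa_m$. Divide by $n$, subtract~\eqref{eq:price}, and let $L\to\infty$ with $c$, $w$ and $n$ fixed. This shows that the supremum in~\eqref{eq:meaning} is at least
\begin{align}
\hD(\rho\|\sigma)-\frac{m\Lambda}n-\big(1+\log(1/\lambda)\big)\kappa_m-u .
\end{align}
Let $n\to\infty$, then $m\to\infty$, and then $u\to0$. Since $\kappa_m\to\kappa(0)=0$, this completes the proof of Theorem~\ref{thm:meaning}.\qed

\section{Other R\'enyi orders}

\subsection{Backgrounds}

Katariya and Wilde~\cite{KW21} extended the chain rule for $\hD_\alpha$ to $\alpha\in(0,1)$. For $\alpha>1$, Fawzi and Fawzi~\cite{FF21b} introduced $D^\#_\alpha$ as a tool for proofs and computations, and showed that it can be much smaller than $\hD_\alpha$. Bergh, Salzmann and Datta~\cite{BSD21} then found that $D^\#_\alpha\to\hD$ as $\alpha\to1$, so the improvement disappears at order one. Theorem~\ref{thm:unique} shows that no extension with the chain rule can improve on $\hD$ there. We now ask whether further improvements are possible at the other orders.

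\subsection{Summary of results}

Section~\ref{sec:below} gives a simulation formula for $\hD_\alpha$ with $\alpha\in(0,1)$. Section~\ref{sec:renyi} determines, for every finite order $\alpha\ne1$, all converses with the direct-sum property.

\subsection{The geometric R\'enyi divergence below order one}\label{sec:below}

Consider a source that supplies a copy of the unknown state with probability $a>0$, supplies a blank with probability $b\ge0$, and otherwise announces the true hypothesis. For $X=(\rho,\sigma)$ and $a+b\le1$ it is the pair
\begin{align}
S_{a,b}(X)\equiv\big(a\rho\oplus b\oplus(1-a-b)\oplus0,\ \ a\sigma\oplus b\oplus0\oplus(1-a-b)\big).
\end{align}

\begin{theorem}[Main result 4]\label{thm:below}
For every pair of states $X$ and every $\alpha\in(0,1)$,
\begin{align}\label{eq:below}
\hQ_\alpha(X)=\inf\frac{Q_\alpha^\infty(\cN\|\cM)-b}a ,
\end{align}
where the infimum runs over all such $a,b$ and all channels $(\cN,\cM)$ that are visibly simulable from $S_{a,b}(X)$.
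\end{theorem}

\begin{proof}
For such channels, (F1) gives $Q_\alpha^\infty(\cN\|\cM)\ge\hQ_\alpha(S_{a,b}(X))=a\hQ_\alpha(X)+b$. For the opposite inequality we may assume, by~\eqref{eq:depol}, that $X=(\rho,\sigma)$ has full rank. Write $\hQ=\hQ_\alpha(X)$ and $\kappa_*=\max\kappa$. Fix $s>0$ and an integer $n\ge1$, and put
\begin{align}
\varepsilon=s/n,\qquad b=(1+\varepsilon+\varepsilon\kappa_*)^{-1},\qquad a=\varepsilon b,\qquad\widetilde H=H\oplus1,\qquad\widetilde\omega_\theta=a\sigma_\theta\oplus\big(b+a\kappa(\theta)\big).
\end{align}
Then $\tr\widetilde\omega_\theta=\tr\widetilde H\widetilde\omega_\theta\le1$. By Remark~\ref{rem:finite}, the operator
\begin{align}
\Omega=Z_n^{-1}\int\big(1+\varepsilon\kappa(\theta)\big)^{-n}\,\widetilde\omega_\theta^{\ox n}\,d\theta,\qquad Z_n=\int\big(1+\varepsilon\kappa(\theta)\big)^{-n}d\theta,
\end{align}
is a convex combination of finitely many $\widetilde\omega_\theta^{\ox n}$. Take the controlled preparations of $\widetilde H$ and this finite family. Complete them to channels $\cN,\cM$ by adding a failure flag to each, with the two flags orthogonal to each other and to all other outputs.

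\medskip
\noindent\textit{One use.}
By Item 2 of Theorem~\ref{thm:tools}, the part without failure of the output on a pure input is, up to an isometry,
\begin{align}
\big(a\rho'\oplus(b+a\bar\kappa),\ \ a\sigma'\oplus(b+a\bar\kappa)\big),\qquad\bar\kappa=\sum\nolimits_\theta r_\theta\kappa(\theta),
\end{align}
with $(\rho',\sigma')$ and $\eta\le\bar\kappa$ as in Item 3. The simulator forwards a blank. It forwards a quantum copy with probability $1-\eta$, and otherwise turns it into a blank. This produces $a(1-\eta)\rho\oplus(b+a\eta)$ or $a(1-\eta)\sigma\oplus(b+a\eta)$. By~\eqref{eq:stability}, the target exceeds this, under either hypothesis, by a positive semidefinite operator of trace $1-a-b$. The simulator prepares that operator, normalized, when the hypothesis is announced. So $(\cN,\cM)$ is visibly simulable from $S_{a,b}(X)$.

\medskip
\noindent\textit{Many uses.}
We bound $\sum_yp_y^\alpha q_y^{1-\alpha}$ for a suitable measurement on $n$ uses. Any outcome with a failure flag is impossible under one of the hypotheses, and contributes zero. By Item 2, we can choose the input so that the remaining part is $\pi(\widetilde H^{\ox n},\Omega)$. For each set of $k$ non-blank positions, $\widetilde H^{\ox n}$ has the block $H^{\ox k}$, and $\Omega$ has the block $Z_n^{-1}b^n\varepsilon^k\xi_k$, where
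\begin{align}
\xi_k=\int\big(1+\varepsilon\kappa(\theta)\big)^{-k}\sigma_\theta^{\ox k}\,d\theta=(1+\varepsilon\kappa_*)^{-k}\sum\nolimits_t\Pi_t\,\sigma^{\ox k}\,\Pi_t+\xi_k' .
\end{align}
Here we split off the constant lower bound $(1+\varepsilon\kappa_*)^{-k}$ of the weight. So $\xi'_k\ge0$, and
\begin{align}
\tr\xi_k'=\tr H^{\ox k}\xi_k'\le1-(1+\varepsilon\kappa_*)^{-k}\le k\varepsilon\kappa_* .
\end{align}
Use the measurement that Item 1 associates with this decomposition. Since $H^{\ox k}$ is a scalar on each $\Pi_t$, the type terms of $\xi_k$ contribute at most $\tr[\sigma^{\ox k}(H^\alpha)^{\ox k}]=\hQ^k$. The remainder contributes at most $k\varepsilon\kappa_*$. Summing over all blocks gives $Q_\alpha^\infty(\cN\|\cM)^n\le b^nA_n$, with
\begin{align}
A_n=Z_n^{-1}\sum_{k=0}^n\binom nk\varepsilon^k\big(\hQ^k+k\varepsilon\kappa_*\big)=Z_n^{-1}\Big[(1+\varepsilon\hQ)^n+\kappa_*n\varepsilon^2(1+\varepsilon)^{n-1}\Big].
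\end{align}
As $n\to\infty$, $A_n$ tends to $e^{s\hQ}/\int e^{-s\kappa(\theta)}d\theta$. The infimum in~\eqref{eq:below} is therefore at most
\begin{align}
\lim_{n\to\infty}\frac{A_n^{1/n}-1}{s/n}=\hQ-\frac1s\log\int e^{-s\kappa(\theta)}\,d\theta .
\end{align}
The last term vanishes as $s\to\infty$, because $\kappa$ is continuous and has minimum zero.
\end{proof}

\subsection{Converses with the direct-sum property}\label{sec:renyi}

\begin{theorem}[Main result 5]\label{thm:renyi}
Let $\Delta$ be a divergence of order $\alpha$ with the direct-sum property~\eqref{eq:directsum}.
\begin{enumerate}
\item If $0<\alpha<1$, then $\Delta$ is a converse if and only if $\Delta=\hD_\alpha$.
\item If $1<\alpha<\infty$, then $\Delta$ is a converse if and only if $\Delta\ge D^\#_\alpha$.
\end{enumerate}
In particular, for $\alpha>1$, $D_\alpha^\#$ is the smallest divergence of order $\alpha$ that has the direct-sum property and a channel divergence that is sub-additive under tensor products.
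\end{theorem}

\begin{proof}
The ``if'' parts follow from (F1) and (F2), and the last sentence follows from the second statement and (F2). So assume that $\Delta$ is a converse.

Let $\alpha<1$. For channels that are visibly simulable from $S_{a,b}(X)$, we have
\begin{align}
Q^\infty_\alpha(\cN\|\cM)\ge Q_\Delta(S_{a,b}(X))=aQ_\Delta(X)+b .
\end{align}
Theorem~\ref{thm:below} gives $\hQ_\alpha(X)\ge Q_\Delta(X)$, that is, $\Delta\ge\hD_\alpha$. Equality follows from the maximality in (F1).

Now let $\alpha>1$. If $\rho\not\ll\sigma$, then measuring the support of $\sigma$ shows that $\Delta(\rho\|\sigma)=\infty$. So we may assume that $\sigma$ has full rank, and take $H\ge0$ from~\eqref{eq:H}. We construct a feasible point for~\eqref{eq:sharp}.

\medskip
\noindent\textit{Step One: a supporting functional.}
Extend $Q_\Delta$ to unnormalized pairs by $Q_\Delta(p\rho_0\|q\sigma_0)=p^\alpha q^{1-\alpha}Q_\Delta(\rho_0\|\sigma_0)$ for states $\rho_0,\sigma_0$, with value zero if $p=0$. The extension satisfies data processing and is additive over direct sums. The function $f(\xi)=Q_\Delta(\pi(H,\xi))$ on the cone $\xi\ge0$ is finite, non-negative and homogeneous of degree one. By Item 1 of Theorem~\ref{thm:tools} it satisfies $f(\xi_1+\xi_2)\ge f(\xi_1)+f(\xi_2)$, so it is concave. It therefore has a supergradient $G_0$ at the interior point $\sigma$. By homogeneity,
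\begin{align}\label{eq:support}
f(\xi)\le\tr G_0\xi\quad\text{for all }\xi\ge0,\qquad\tr G_0\sigma=f(\sigma)=Q_\Delta(\rho\|\sigma).
\end{align}
In particular $G_0\ge0$. Fix $\varepsilon>0$ and diagonalize $G=G_0+\varepsilon\1=\sum_{j=1}^dg_j\proj{e_j}$.

\medskip
\noindent\textit{Step Two: one pair of channels for each type.}
Fix $k\ge1$ and a type $t$ of words of length $k$ in the basis $(e_j)$. Let $\ket{\Psi_t}$ be the normalized sum of the basis vectors of type $t$, and put $g_t=\prod_jg_j^{t_j}$. We claim that
\begin{align}\label{eq:type}
\bra{\Psi_t}H^{\ox k}\ket{\Psi_t}^\alpha\le(k+1)^dg_t .
\end{align}
Put $\ket{v_\theta}=\sum_je^{i\theta_j}\sqrt{t_j/(kg_j)}\,\ket{e_j}$, so that $\bra{v_\theta}G\ket{v_\theta}=1$ for all $\theta\in\mathbb T^d$. Averaging over $\theta$ removes all coherences between different types. Keeping only the type $t$, we get
\begin{align}\label{eq:dicke}
\int\proj{v_\theta}^{\ox k}d\theta\ge\frac{\beta_t}{g_t}\proj{\Psi_t},\qquad\beta_t=\frac{k!}{\prod_jt_j!}\prod\nolimits_j\Big(\frac{t_j}k\Big)^{t_j}\ge(k+1)^{-d},
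\end{align}
where the last inequality is the standard estimate from the method of types. By Remark~\ref{rem:finite}, the integral is a convex combination over finitely many $\theta$. For these $\theta$ and a parameter $z\ge1$, take the controlled preparations $(\cN,\cM)$ of
\begin{align}
\widetilde H=zH\oplus\tfrac12\oplus2,\qquad\widetilde\omega_\theta=\frac\gamma z\proj{v_\theta}\oplus x_\theta\oplus y_\theta .
\end{align}
The scalars $x_\theta,y_\theta$ are determined by $\tr\widetilde\omega_\theta=\tr\widetilde H\widetilde\omega_\theta=1$. As $\gamma\to0$ they tend to $2/3$ and $1/3$, uniformly in $\theta$ and $z\ge1$. Fix $\gamma>0$ so small that they are positive. Then $\cN$ and $\cM$ are channels.

By Item 2, the direct-sum property and~\eqref{eq:support}, every one-use output $Y$ satisfies
\begin{align}
Q_\Delta(Y)\le\gamma z^{\alpha-1}\max\nolimits_\theta\bra{v_\theta}G\ket{v_\theta}+2^\alpha=\gamma z^{\alpha-1}+2^\alpha .
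\end{align}
By Items 1 and 2 and~\eqref{eq:dicke}, some measurement on $k$ uses has an outcome with probabilities
\begin{align}
q=(\gamma/z)^k\beta_t/g_t\quad\text{under }\cM,\qquad p=q\,z^k\bra{\Psi_t}H^{\ox k}\ket{\Psi_t}\quad\text{under }\cN .
\end{align}
Since $\Delta$ is a converse,
\begin{align}
(\gamma z^{\alpha-1})^k\,\frac{\beta_t}{g_t}\,\bra{\Psi_t}H^{\ox k}\ket{\Psi_t}^\alpha=p^\alpha q^{1-\alpha}\le Q^\infty_\alpha(\cN\|\cM)^k\le(\gamma z^{\alpha-1}+2^\alpha)^k .
\end{align}
Letting $z\to\infty$ proves~\eqref{eq:type}.

\medskip
\noindent\textit{Step Three: back to one copy.}
We finish with the counting argument behind the pinching inequality~\cite{Hay02}. For any vector $\ket\phi$, expand $\ket\phi^{\ox k}=\sum_t\phi_t\ket{\Psi_t}$. There are at most $(k+1)^d$ types. The Cauchy--Schwarz inequality and~\eqref{eq:type} give
\begin{align}
\bra\phi H\ket\phi^k&\le(k+1)^d\sum\nolimits_t|\phi_t|^2\bra{\Psi_t}H^{\ox k}\ket{\Psi_t}\notag\\
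&\le(k+1)^{2d}\sum\nolimits_t|\phi_t|^2g_t^{1/\alpha}=(k+1)^{2d}\bra\phi G^{1/\alpha}\ket\phi^k .
\end{align}
Take $k$-th roots and let $k\to\infty$. This shows $H\le G^{1/\alpha}$, so $G$ is feasible in~\eqref{eq:sharp}. By~\eqref{eq:support}, its value is $\tr\sigma G=Q_\Delta(\rho\|\sigma)+\varepsilon$. Letting $\varepsilon\to0$ gives $D^\#_\alpha(\rho\|\sigma)\le\Delta(\rho\|\sigma)$.
\end{proof}

\section{Conclusions}

In the presence of classical side information, the Belavkin--Staszewski relative entropy is the value of a pair of states for visible channel simulation, just as the Umegaki relative entropy is its value for blind simulation. This explains why $\hD$ appears when many channel uses are bounded by one. It is the only extension of the Kullback--Leibler divergence with the chain rule, and its channel divergence is the smallest bound with the three properties of Theorem~\ref{thm:optimal}.

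Some questions remain. For $\alpha\ne1$ our optimality theorem assumes the direct-sum property, and we do not know whether the chain rule alone leads to the same conclusions. We have not computed the supremum in Theorem~\ref{thm:meaning} for a single pair without classical side information. Finally, we give no simulation formula for $\hD_\alpha$ with $\alpha\in(1,2]$. The direct analogue of~\eqref{eq:meaning} fails there whenever $D^\#_\alpha<\hD_\alpha$, because the sharp divergence already bounds the supremum.

\end{document}
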